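# The Effective Horizon of Randomized Stopping Policies on Hölder Trajectories

Claude

*Autonomous unpublished manuscript*

**Abstract.** A randomized linear policy for optimal stopping stops with a logistic probability determined by a weighted sum of basis functions. Guan and Mišić (2022) proposed learning such policies from $\Omega$ trajectories and proved a generalization bound that, for weights of size at most $B$, grows linearly with the number of periods $T$. We determine how far this bound can be improved when the basis consists of a constant and twice continuously differentiable functions of a bounded $d$-dimensional factor with $\alpha$-Hölder trajectories. For a fixed basis and Hölder constant and arbitrary bounded rewards, the Rademacher complexity is $O(\sqrt{B^a\log T/\Omega})$, where $a=1/\alpha+(d-1)/2$. The reason is that, under a natural coupling, the policy stops trajectories in only $O(B^a)$ distinct periods on average. For the affine basis we prove a matching lower bound up to a constant factor, provided that $T\ge B^{2a}$ and $B$ exceeds a multiple of $\log(\Omega T)$. The lower bound extends to the regret of every method that learns a stopping rule based on the factor. For two basis architectures, the same exponent is attained, up to logarithms, on the knock-out max-call benchmark of Guan and Mišić.

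## 1. Introduction

In an optimal stopping problem, a decision maker watches a stochastic system for $T$ periods and chooses one period in which to collect a reward. The leading application is option pricing. There, $T$ is the number of exercise dates within a fixed maturity, and it is large whenever the contract approximates an American option.

Guan and Mišić (2022) propose to solve such problems by optimizing over *randomized linear policies*. Each period has its own vector of $K$ weights, and the policy stops with probability equal to the logistic function of a weighted sum of $K$ basis functions. The weights are chosen by sample average approximation (SAA) on $\Omega$ trajectories. The authors show that unrestricted randomized and deterministic linear policies have the same optimal value under mild conditions, and they present randomization as a device for making the objective differentiable.

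For weights bounded by $B$ and basis functions bounded by $Q$, their Theorem 5(c) bounds the Rademacher complexity by a multiple of $BQKT/\sqrt\Omega$. Some polynomial dependence on $T$ may seem unavoidable. There are $KT$ free parameters, nothing links the weights of neighboring periods, and the rewards may jump. On the other hand, the basis functions in applications change little from one period to the next.

We therefore ask: *how much of the dependence on the horizon is real?* Our contributions are as follows.

1. **Effective horizon.** Suppose that the basis contains a constant and depends smoothly on a bounded $d$-dimensional factor with $\alpha$-Hölder trajectories. We show that, on any sample, a policy with weights bounded by $B$ is a mixture of deterministic linear policies that use $O(B^a)$ periods on average, where
$$a=\frac1\alpha+\frac{d-1}{2}.$$
This count depends on neither $T$ nor $\Omega$.

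2. **Statistical guarantee.** Under the same assumptions, the empirical Rademacher complexity is $O(\sqrt{\min\{T,B^a\}\log T/\Omega})$ for arbitrary bounded rewards.

3. **Lower bounds.** For the affine basis, when $T\ge B^{2a}$ and $B$ exceeds a multiple of $\log(\Omega T)$, this guarantee is optimal up to a constant. In that range, SAA is minimax optimal among methods that return a rule based on the factor. We also show that replacing the logistic function by a ramp with the same Lipschitz constant restores a polynomial dependence on $T$.

4. **Option pricing.** For the $n$-asset knock-out max-call, we find the generalization gap up to logarithms, once $T$, $\Omega$ and $B/\log(\Omega T)$ exceed a constant. The effective horizon is $B^2$ for the payoff basis and $B^{(n+3)/2}$ for the quadratic price basis. With unbounded weights it is $T$.

Thus bounded randomized policies behave very differently from deterministic ones. On the benchmark, the sample size needed for uniform convergence is linear in $T$ for deterministic policies, up to logarithms, and at most polylogarithmic in $T$ for fixed $B$.

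Section 2 discusses related work and Section 3 sets out the model. Section 4 gives the upper bounds, Section 5 the lower bounds and Section 6 the application. Section 7 concludes. All proofs are in the electronic companion.

## 2. Literature Review

Three lines of work are relevant.

**Policy search for optimal stopping.** Belomestny (2011) gives convergence rates for optimizing over stopping regions with a fixed number of dates, under entropy and margin conditions. Bayer et al. (2020) optimize randomized exercise rates and discuss the risk of overfitting. Bayer et al. (2021) analyze forward and backward algorithms for randomized stopping, with bounds that grow polynomially in the number of dates. Goel et al. (2017) obtain a bound that is logarithmic in the horizon for a policy class of given Vapnik–Chervonenkis (VC) dimension. When each period has its own weights, however, that dimension is itself of order $KT$.

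The closest work is Guan and Mišić (2022), whose theorem numbers we quote from the March 2022 version. We take from the proof of their Theorem 1 the representation of a randomized policy as a deterministic policy with logistic shifts in its intercepts. We are not aware of an earlier bound, upper or lower, in which the weight bound replaces the horizon through the exponent $a$.

**Margins and compression.** The event that a linear policy has not yet stopped is an intersection of halfspaces. Gottlieb et al. (2018) give margin bounds for such intersections, which grow with the number of halfspaces. Our proof shows that few of the halfspaces matter, in the spirit of sample compression (Littlestone and Warmuth 1986). The sequences we count resemble those defining the eluder dimension (Russo and Van Roy 2013). The exponent $(d-1)/2$ is familiar from polyhedral approximation of convex bodies (Dudley 1974), although our continuation regions need not be convex in the factor.

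**Random perturbations.** A random variable with an exponential tail that crosses a level will, with constant probability, cross it by a margin. Kalai and Vempala (2005) use this in online learning, and Miller et al. (2013) use it in graph decomposition. We apply the same idea to the logistic shifts.

## 3. Problem Definition

### 3.1. Randomized linear policies

Let $T\ge2$ and write $[T]=\{1,\dots,T\}$. In period $t$, a trajectory $\omega$ has a reward $g(\omega,t)\in[0,1]$ and a vector of basis function values $\Phi(\omega,t)\in\mathbb R^K$. Never stopping earns zero. With $\sigma(u)=e^u/(1+e^u)$, the policy with weights $\mathbf b=(\mathbf b_1,\dots,\mathbf b_T)$ earns
$$f_{\mathbf b}(\omega)=\sum_{t=1}^T g(\omega,t)\,\sigma(\mathbf b_t\cdot\Phi(\omega,t))\prod_{t'<t}\bigl(1-\sigma(\mathbf b_{t'}\cdot\Phi(\omega,t'))\bigr).$$
We call $\mathbf b_t\cdot\Phi$ the *logit*. Let $J_R(\mathbf b)=\mathbb E f_{\mathbf b}$, and let $\hat J_R(\mathbf b)$ be the average of $f_{\mathbf b}$ over $\Omega$ independent trajectories.

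The feasible set is $\mathcal B=[-B,B]^{KT}$ with $B\ge1$. We allow $B=\infty$, meaning $\mathcal B=\mathbb R^{KT}$. The empirical Rademacher complexity and the *generalization gap* are
$$\hat R=\frac1\Omega\,\mathbb E_\epsilon\sup_{\mathbf b\in\mathcal B}\sum_{\omega=1}^\Omega\epsilon_\omega f_{\mathbf b}(\omega),\qquad \Delta=\mathbb E\sup_{\mathbf b\in\mathcal B}\bigl(\hat J_R(\mathbf b)-J_R(\mathbf b)\bigr),$$
where the $\epsilon_\omega$ are independent uniform signs. If $\hat{\mathbf b}$ maximizes $\hat J_R$ over $\mathcal B$, then
$$\sup_{\mathbf b\in\mathcal B}J_R(\mathbf b)-\mathbb E J_R(\hat{\mathbf b})\le\Delta\le2\,\mathbb E\hat R.\tag{1}$$
The first inequality holds because $\mathbb E\hat J_R(\hat{\mathbf b})\ge\sup_{\mathcal B}J_R$. The second is symmetrization.

Guan and Mišić also treat $L_1$ and $L_2$ balls, but these do not avoid the dependence on $T$. A policy that survives half the horizon with probability $1/2$ on some trajectory must have a logit of at most $-1$ in all but two of those periods. Its $L_1$ norm is then at least of order $T/Q$, and its $L_2$ norm at least of order $\sqrt{T/K}/Q$. For balls containing such a policy, their other two bounds are also at least of order $T/\sqrt\Omega$.

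### 3.2. Regularity of trajectories and basis functions

To accommodate knock-out barriers, we give each trajectory an *expiry period* $\kappa_\omega\in[T+1]$, with $g(\omega,t)=0$ for $t\ge\kappa_\omega$. The trajectory is *unexpired* in period $t$ if $t<\kappa_\omega$. Taking $\kappa_\omega=T+1$ imposes no restriction on the rewards.

An unexpired trajectory has a *factor* $z(\omega,t)\in[0,1]^d$. The factor need not be Markov and need not determine the reward. Norms below are Euclidean, or operator norms for matrices.

**Assumption 1.** There are $A\ge1$ and $\alpha\in(0,1]$ such that, for every trajectory and all $t,t'<\kappa_\omega$,
$$\|z(\omega,t)-z(\omega,t')\|\le A\,(|t-t'|/T)^\alpha.$$

**Assumption 2.** For $t<\kappa_\omega$, we have $\Phi(\omega,t)=(\phi_1,\dots,\phi_K)(z(\omega,t))$, where $\phi_1=1$ and each $\phi_k$ is twice continuously differentiable on $[0,1]^d$.

Let $D\ge1$ bound both $\sum_k\sup\|\nabla\phi_k\|$ and $\sum_k\sup\|\nabla^2\phi_k\|$, and put $S=DB$. Viewed as a function $u$ of the factor, every feasible logit satisfies
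$$\|\nabla u(z)\|\le S,\qquad u(x)\ge u(z)+\nabla u(z)\cdot(x-z)-\tfrac S2\|x-z\|^2\tag{2}$$
for all $x,z\in[0,1]^d$. We define the *effective horizon* as
$$H=A^{1/\alpha}S^{a},\qquad a=\frac1\alpha+\frac{d-1}2 .$$

## 4. Statistical Properties

### 4.1. The number of periods that a policy uses

Let $\xi_1,\dots,\xi_T$ be independent with distribution function $\sigma$. Stop each trajectory in the first period with $\xi_t<\mathbf b_t\cdot\Phi(\omega,t)$, using the same $\xi$ for all trajectories. Averaged over $\xi$, trajectory $\omega$ earns $f_{\mathbf b}(\omega)$.

Call a period *used* if some unexpired trajectory of the sample stops in it. Let $U(\mathbf b,\xi)$ be the number of used periods.

**Theorem 1.** *Under Assumptions 1 and 2, for every sample and every $\mathbf b\in\mathcal B$,*
$$\mathbb E_\xi\,U(\mathbf b,\xi)\le C_d\min\{T,H\},$$
*where $C_d$ depends only on $d$.*

The proof (Section EC.1) combines two observations. First, in a used period, with probability at least $e^{-3}$, every survivor has a logit well below that of some trajectory that stops. Second, such a period opens a hole in the cloud of surviving factors.

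We measure the holes by the integrated distance to the cloud. Each such period raises this potential by order $S^{-(d+1)/2}$. The motion of the trajectories can lower it by only order $A^{1/\alpha}S^{1/\alpha-1}$ over the whole horizon. The ratio of these quantities is $H$.

### 4.2. Rademacher complexity

**Theorem 2.** *Under Assumptions 1 and 2, for every sample,*
$$\hat R\le C'_d\sqrt{\frac{K\min\{T,H\}\log T}{\Omega}},$$
*where $C'_d$ depends only on $d$.*

The proof is in Section EC.2. Like Theorem 5 of Guan and Mišić (2022), this is a deterministic bound, so it can be inserted directly into their Proposition 1. The resulting guarantee is uniform over $\mathcal B$ and therefore covers any heuristic that returns feasible weights.

The proof never uses the bound on the intercepts, nor any relation between the weights of different periods. The exponent depends on the dimension $d$ of the factor, which can be much smaller than both $K$ and the dimension of the state.

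## 5. Lower Bounds

In this section the basis is affine, $\Phi=(1,z)$, and $A=1$. Thus $H=(dB)^a$.

### 5.1. Optimality of the guarantee

A *factor-based rule* is a possibly randomized stopping rule whose decisions depend only on the path of the factor. Every linear policy in any basis of functions of the factor is such a rule. A *learning method* maps a sample, including all of its rewards, to a factor-based rule $\hat\pi$. We write $J(\hat\pi)$ for the expected reward of that rule on a new trajectory.

**Theorem 3.** *For each $d\ge1$ and $\alpha\in(0,1]$ there are $c,C_0>0$ with the following property. Suppose that $B\ge C_0\log(\Omega T)$ and $T\ge B^{2a}$. For every learning method there is a distribution of trajectories satisfying Assumption 1 with $A=1$ such that*
$$\sup_{\mathbf b\in\mathcal B}J_R(\mathbf b)-\mathbb E J(\hat\pi)\ \ge\ c\min\left\{1,\sqrt{\frac{B^a\log T}{\Omega}}\right\}.$$

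Combine this with (1) and Theorem 2. In the stated range, the minimax regret, the worst-case regret of SAA, the worst-case generalization gap and the worst-case Rademacher complexity all have the displayed order, up to constants depending on $d$ and $\alpha$. Neither the exponent $a$ nor the factor $\log T$ can be reduced.

In the proof (Section EC.3), trajectories move inside a ball and touch its boundary in one of about $B^{(d-1)/2}$ directions, during one of about $B^{1/\alpha}$ time slots. A single feasible policy can treat these types almost independently. Each type hides a favorable period among at least $\lfloor\sqrt T\rfloor$ candidates.

### 5.2. The role of the logistic function

The Lipschitz continuity of $\sigma$ does not by itself explain Theorem 2. Consider the ramp $\sigma_0(u)=\min\{1,\max\{0,1/2+u/4\}\}$, which has the same Lipschitz constant.

**Proposition 1.** *Replace $\sigma$ by $\sigma_0$, and suppose that $B\ge6\sqrt d$ and $T\ge4^{a+1}$. For every $\Omega$ there is a sample satisfying Assumption 1 with $A=1$ on which*
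$$\hat R\ge c\min\left\{1,\sqrt{T^{a/(a+1)}/\Omega}\right\},$$
*where $c>0$ depends only on $d$ and $\alpha$.*

By repeating a small stopping probability over many periods, a ramp policy can imitate a sharp boundary (Section EC.4). The exponential tail of the logistic function prevents this.

## 6. Application to Option Pricing

The trajectories in Section 5 were designed to be difficult. We now show that the same exponent arises in a standard contract.

### 6.1. Background

We consider the knock-out max-call studied by Desai et al. (2012) and Guan and Mišić (2022). Choose units so that the maturity and the barrier both equal one. This changes weight bounds only by constant factors.

The prices $p_1,\dots,p_n$ are independent geometric Brownian motions with drift $r\ge0$, volatility $\nu>0$ and initial value $p_0\in(0,1)$. The strike is $p_{\mathrm s}\in(0,1)$. Period $t$ corresponds to time $t/T$, and the option expires in the first period in which some price is at least one. Before then, the payoff is $(\max_k p_k-p_{\mathrm s})^+$ and the reward is the payoff multiplied by $e^{-rt/T}$.

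We consider two architectures, each of which is set to zero after expiry:

- The **payoff basis** consists of the constant and the payoff. For it, set $a=2$.
- The **quadratic basis** consists of the constant, the prices $p_k$ and the products $p_kp_l$. For it, set $a=(n+3)/2$.

The first is the architecture that performs best in the multi-asset experiments of Guan and Mišić. The second is their quadratic architecture without the payoff term. The two values of $a$ correspond to $\alpha=1/2$ with $d=1$ and $d=n$.

### 6.2. The generalization gap

**Theorem 4.** *Fix either architecture, let $B\in[1,\infty]$, and put $L=\log(\Omega T)$. There are $c,C,C_0>0$, depending only on $n,r,\nu,p_0$ and $p_{\mathrm s}$, such that whenever $\min\{(B/L)^a,T,\Omega\}\ge C_0$,*
$$c\sqrt{\frac{\min\{(B/L)^a,\,T,\,\Omega\}}{\Omega}}\ \le\ \Delta\ \le\ CL\sqrt{\frac{\min\{B^a,\,T,\,\Omega\}}{\Omega}}.$$
*The upper bound holds without the condition involving $C_0$.*

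The lower bound (Section EC.5) comes from trajectories that are about to be knocked out. A policy can place about $(B/L)^a$ separate exercise regions just below the barrier. It can then switch on exactly those regions that happen to rescue more sample trajectories than expected.

For the payoff basis, the gap is $\min\{B,\sqrt T,\sqrt\Omega\}/\sqrt\Omega$ up to logarithms, for every fixed number of assets. When $B^2\le\min\{T,\Omega\}$, the linear dependence on $B$ in the bound of Guan and Mišić is therefore correct, while the factor $T$ can be reduced to a logarithm.

When $B=\infty$, the gap stays bounded away from zero until $\Omega$ is of order $T$. This lower bound also holds for deterministic linear policies, because the gap of a randomized policy is an average over $\xi$ of gaps of deterministic ones.

## 7. Conclusion

For smooth bases and Hölder trajectories, bounding the weights of a logistic stopping policy limits the number of periods it can use. This reduces the dependence of the generalization bound on the horizon to $\sqrt{\log T}$, at the price of a power of the weight bound that we have shown to be optimal.

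These results describe scaling, and we do not claim that the constants are useful at a horizon such as $T=54$. Two questions remain open. First, Theorem 4 concerns the gap uniformly over $\mathcal B$, and the particular policy returned by SAA on that contract may do better. Second, it would be useful to know how to choose $B$ from data so as to balance the effective horizon against the reward lost to randomization.

## References

Bayer C, Belomestny D, Hager P, Pigato P, Schoenmakers J (2021) Randomized optimal stopping algorithms and their convergence analysis. *SIAM J. Financial Math.* arXiv:2002.00816.

Bayer C, Tempone R, Wolfers S (2020) Pricing American options by exercise rate optimization. *Quant. Finance.* arXiv:1809.07300.

Belomestny D (2011) On the rates of convergence of simulation-based optimization algorithms for optimal stopping problems. *Ann. Appl. Probab.* arXiv:0909.3570.

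Desai VV, Farias VF, Moallemi CC (2012) Pathwise optimization for optimal stopping problems. *Management Sci.* 58(12).

Dudley RM (1974) Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory* 10(3).

Goel K, Dann C, Brunskill E (2017) Sample efficient policy search for optimal stopping domains. *Proc. IJCAI.* arXiv:1702.06238.

Gottlieb LA, Kaufman E, Kontorovich A, Nivasch G (2018) Learning convex polytopes with margin. *Proc. NeurIPS.*

Guan X, Mišić VV (2022) Randomized policy optimization for optimal stopping. arXiv:2203.13446.

Kalai A, Vempala S (2005) Efficient algorithms for online decision problems. *J. Comput. System Sci.* 71(3).

Karatzas I, Shreve SE (1991) *Brownian Motion and Stochastic Calculus*, 2nd ed. (Springer).

Littlestone N, Warmuth MK (1986) Relating data compression and learnability. Technical report, UC Santa Cruz.

Miller GL, Peng R, Xu SC (2013) Parallel graph decompositions using random shifts. *Proc. SPAA.*

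Russo D, Van Roy B (2013) Eluder dimension and the sample complexity of optimistic exploration. *Proc. NeurIPS.*

Wainwright MJ (2019) *High-Dimensional Statistics: A Non-Asymptotic Viewpoint* (Cambridge University Press).

---

# Electronic Companion: Proofs

Constants $c,C>0$ may change from line to line and have the dependence allowed in the statement being proved. We use four standard facts. The first three are in Wainwright (2019, Chapters 4, 5 and 15), and the last is in Karatzas and Shreve (1991, Section 4.3).

- **Sauer's lemma.** A class of VC dimension at most $K$ has at most $(em/K)^K$ traces on $m\ge K$ points. Homogeneous halfspaces in $\mathbb R^K$ have VC dimension $K$.
- **The VC bound.** A set $W\subseteq\{0,1\}^\Omega$ of VC dimension at most $v$ satisfies $\mathbb E_\epsilon\max_{w\in W}\epsilon\cdot w\le C\sqrt{v\Omega}$.
- **Fano's inequality.** Let $\theta$ be uniform on $m$ values. If the laws $P_\theta$ of the data satisfy $\mathrm{KL}(P_\theta\|P_0)\le\iota$ for a common $P_0$, then any estimator equals $\theta$ with probability at most $(\iota+\log2)/\log m$.
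- **The bridge formula.** Consider a Brownian motion with volatility $\nu$ and constant drift, conditioned on being at heights $x,x'>0$ above a level at times $0$ and $s$. It stays above that level with probability $1-\exp(-2xx'/(\nu^2s))$.

## EC.1. Proof of Theorem 1

For a nonempty finite set $P\subseteq[0,1]^d$, define
$$V(P)=\int_{[-1,2]^d}\operatorname{dist}(q,P)\,dq .$$
Then $0\le V(P)\le2\sqrt d\,3^d$.

**Lemma EC.1.** *Let $u$ satisfy (2) with $S\ge1$. Let $\emptyset\ne P'\subseteq P$ and $z\in P$, and suppose that $u(x)\le u(z)-1$ for every $x\in P'$. Then*
$$V(P')\ge V(P)+c_dS^{-(d+1)/2}.$$

*Proof.* Put $p=\nabla u(z)/S$, $\varepsilon=(8S)^{-1/2}$ and $\rho=\|p\|+\varepsilon$. Consider the tube
$$\mathcal T=\{z+\lambda p+w:\ \tfrac14\le\lambda\le\tfrac12,\ \|w\|\le\varepsilon\}.$$
Since $\|p\|\le1$ and $\varepsilon<1/2$, it lies in $[-1,2]^d$. It is the $\varepsilon$-neighborhood of a segment of length $\|p\|/4$, so its volume is at least $c\rho\varepsilon^{d-1}$.

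Let $x\in P'$ and $v=x-z$. By (2), $2p\cdot v\le\|v\|^2-2/S$. For $q=z+\lambda p+w\in\mathcal T$,
$$\begin{aligned}\|x-q\|^2-\|z-q\|^2&=\|v\|^2-2\lambda\,p\cdot v-2w\cdot v\\&\ge\tfrac12\|v\|^2-2\varepsilon\|v\|+\frac1{2S}\\&\ge\frac1{2S}-2\varepsilon^2=2\varepsilon^2 .\end{aligned}$$
We have $\|z-q\|\le\rho$ and $\varepsilon\le\rho$, and $s\mapsto\sqrt{s^2+2\varepsilon^2}-s$ is decreasing. Hence
$$\operatorname{dist}(q,P')-\operatorname{dist}(q,P)\ge\sqrt{\rho^2+2\varepsilon^2}-\rho\ge\frac{2\varepsilon^2}{3\rho}.$$
Outside $\mathcal T$ this difference is nonnegative, because $P'\subseteq P$. On integrating, $\rho$ cancels and we obtain $V(P')-V(P)\ge c\varepsilon^{d+1}$. $\square$

We now prove the theorem. Clearly $U\le T$. If $T<(AS)^{1/\alpha}$, which includes the case $B=\infty$, then $T\le H$ and we are done. Assume from now on that $T\ge(AS)^{1/\alpha}$.

*Step 1: used periods are often deep.* Let $u_t$ be the logit of period $t$ as a function of the factor. Let $\mathcal A_t$ be the set of trajectories that are unexpired in period $t$ and have not stopped earlier. When $\mathcal A_t\ne\emptyset$, put
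$$u_t^*=\max_{\omega\in\mathcal A_t}u_t(z(\omega,t)).$$
Period $t$ is used exactly when $\mathcal A_t\neq\emptyset$ and $\xi_t<u_t^*$. Call it *deep* if $\mathcal A_t\neq\emptyset$ and $\xi_t<u^*_t-3$.

Both $\mathcal A_t$ and $u_t^*$ are determined by $\xi_1,\dots,\xi_{t-1}$. Moreover, $\sigma(u-3)\ge e^{-3}\sigma(u)$ for every $u$. Therefore
$$\mathbb E_\xi U\le e^3\,\mathbb E_\xi[\text{number of deep periods}].\tag{EC.1}$$
We will bound the number of deep periods for every realization of $\xi$.

*Step 2: freezing the factors.* Divide $[T]$ into consecutive blocks of $\ell=\lfloor T(AS)^{-1/\alpha}\rfloor\ge1$ periods, the last possibly shorter. There are at most $3(AS)^{1/\alpha}$ blocks. For $t<\kappa_\omega$, let $\bar z(\omega,t)$ be the factor in the first period of the block containing $t$.

By Assumption 1, $\|\bar z(\omega,t)-z(\omega,t)\|\le1/S$, so freezing changes a logit by at most one. The frozen factor is constant within a block and moves by at most $1/S$ between consecutive blocks.

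*Step 3: counting deep periods.* If $\mathcal A_1=\emptyset$, there is nothing to count. Otherwise, let $t^*$ be the last period with $\mathcal A_t\ne\emptyset$. For $t\le t^*$, let $P_t$ be the set of frozen factors of $\mathcal A_t$. For $t<t^*$, let $P'_t\subseteq P_t$ be the frozen factors of those members of $\mathcal A_t$ that do not stop in period $t$. This set is nonempty, and $V(P'_t)\ge V(P_t)$.

Suppose that $t<t^*$ is deep. A trajectory attaining $u_t^*$ has frozen logit at least $u_t^*-1$. Every survivor has logit at most $\xi_t<u_t^*-3$, and hence frozen logit at most $u_t^*-2$. Lemma EC.1 gives
$$V(P_t')\ge V(P_t)+c_dS^{-(d+1)/2}.$$

If $t$ and $t+1$ lie in the same block, then $P_{t+1}\subseteq P'_t$ and $V(P_{t+1})\ge V(P_t')$. Otherwise, each point of $P_{t+1}$ is within $1/S$ of $P_t'$, so $V(P_{t+1})\ge V(P_t')-3^d/S$.

Summing over $t<t^*$ and using the bounds on $V$, the number of deep periods is at most
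$$1+CS^{(d+1)/2}\left(1+\frac{(AS)^{1/\alpha}}S\right)\le CH,$$
where we used $(AS)^{1/\alpha}\ge S$. Together with (EC.1), this proves the theorem. $\square$

## EC.2. Proof of Theorem 2

For $k\in[T]$, consider the deterministic rules that select $k$ periods and a vector $\boldsymbol\beta_t\in\mathbb R^K$ for each, and stop in the first selected period with $\boldsymbol\beta_t\cdot\Phi(\omega,t)>0$. Let $W_k\subseteq[0,1]^\Omega$ be the set of their reward vectors on the sample. It contains $0$. Put $W_0=\{0\}$ and
$$Z_k=\frac1\Omega\max_{w\in W_k}\epsilon\cdot w\ \ge0 .$$

*Step 1: a fixed number of periods.* For $s\in[0,1]$, consider the binary vectors $(\mathbb I\{w_\omega>s\})_\omega$ with $w\in W_k$. Suppose they shatter $m\ge K$ trajectories. The selected periods and the traces of the $k$ halfspaces determine the rewards, so Sauer's lemma gives
$$2^m\le T^k(em/K)^{kK}.$$
With $x=m/(kK)$, this implies $x\log2\le2\log T+1+\log x$, and hence $x\le C\log T$. The VC dimension is thus at most $CkK\log T$. Since $w_\omega=\int_0^1\mathbb I\{w_\omega>s\}\,ds$, the VC bound yields
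$$\mathbb E_\epsilon Z_k\le C\sqrt{kK\log T/\Omega}.$$

*Step 2: all numbers of periods at once.* Changing one sign changes $Z_k$ by at most $2/\Omega$. By the bounded differences inequality, $Z_k-\mathbb E_\epsilon Z_k$ is sub-Gaussian with variance parameter $1/\Omega$. Therefore $Z^*=\max_{k\in[T]}Z_k/\sqrt k$ satisfies
$$\mathbb E_\epsilon Z^*\le C\sqrt{K\log T/\Omega}+\sqrt{2\log T/\Omega}.$$

*Step 3: randomized policies.* Fix $\mathbf b$, and let $w(\xi)$ be the reward vector under the coupling of Section 4.1. On an unexpired trajectory, the condition $\xi_t<\mathbf b_t\cdot\Phi$ is a homogeneous halfspace condition, because $\phi_1=1$.

Deleting the unused periods changes no reward. A trajectory that stopped before expiry still stops in the same period, and every other trajectory still earns zero. Hence $w(\xi)\in W_{U(\mathbf b,\xi)}$. By Jensen's inequality and Theorem 1,
$$\frac1\Omega\sum_\omega\epsilon_\omega f_{\mathbf b}(\omega)=\mathbb E_\xi\frac{\epsilon\cdot w(\xi)}\Omega\le Z^*\,\mathbb E_\xi\sqrt{U(\mathbf b,\xi)}\le Z^*\sqrt{C_d\min\{T,H\}} .$$
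The right side does not depend on $\mathbf b$. Taking the supremum over $\mathbf b$ and then the expectation over $\epsilon$ completes the proof. $\square$

## EC.3. Proof of Theorem 3

*Step 1: the factor paths.* This step applies to any $y\in(0,1/4]$ with $Ty^a\ge1$, and it is used again in Section EC.4. No trajectory expires.

Let $\ell=\lceil Ty^{1/\alpha}\rceil$ and $I=\lfloor T/(2\ell)\rfloor$. Since $Ty^{1/\alpha}\ge1$, we have $cy^{-1/\alpha}\le I\le y^{-1/\alpha}$. For $i\in[I]$, *slot* $i$ consists of the periods $(2i-2)\ell+1,\dots,(2i-1)\ell$. Period $T$ lies in no slot.

Choose unit vectors $v_1,\dots,v_M\in\mathbb R^d$ at pairwise distances at least $\sqrt y$, with
$$cy^{-(d-1)/2}\le M\le y^{-(d-1)/2}.$$
For $d=1$, take $M=1$. A *type* is a pair $j=(i,k)\in[I]\times[M]$. There are $N=IM\ge cy^{-a}$ types. Give the $M$ types of each slot disjoint *windows* within that slot, each containing $m=\lfloor\ell/M\rfloor\ge\lfloor Ty^a\rfloor$ periods.

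Let $o$ be the center of the cube. Type $j=(i,k)$ has the factor path
$$z_j(t)=o+\rho_i(t)v_k,\qquad\rho_i(t)=\frac12-\min\left\{\frac14,\left(\frac{\operatorname{dist}(t,\text{slot }i)}T\right)^\alpha\right\}.$$
This path stays in the cube. It satisfies Assumption 1 with $A=1$, because $s\mapsto s^\alpha$ is subadditive.

Define the affine function $\delta_j(z)=\frac12-v_k\cdot(z-o)$. If $t$ lies in the window of $j'=(i',k')$, then
$$\begin{aligned}\delta_{j'}(z_j(t))&=\left(\tfrac12-\rho_i(t)\right)+\tfrac12\rho_i(t)\|v_k-v_{k'}\|^2\\&\ge\min\left\{\tfrac14,\ y|i-i'|^\alpha\right\}+\tfrac18\|v_k-v_{k'}\|^2 .\end{aligned}\tag{EC.2}$$
The left side is zero when $j'=j$.

*Step 2: the rewards.* Put $\beta=B/(2\sqrt d)$ and $y=\Lambda/\beta$, where $\Lambda\ge1$ is a constant chosen in Step 3. For large $C_0$, we have $y\le1/4$. Since $y\ge1/B$ and $T\ge B^{2a}$, we also have $Ty^a\ge\sqrt T$. Thus Step 1 applies, with $N\ge cB^a$ and $m\ge\lfloor\sqrt T\rfloor\ge16$. Set
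$$\gamma=\tfrac14\min\left\{1,\sqrt{N\log m/\Omega}\right\}.$$

For each type $j$, choose a period $\theta_j$ in its window. A trajectory has a uniformly random type $j$. Its rewards equal $1/2$ outside the window of $j$. Inside the window they are independent Bernoulli variables, with mean $1/2+\gamma$ in period $\theta_j$ and mean $1/2$ otherwise.

*Step 3: a good feasible policy.* Use the logit $3-\beta\delta_j(z)$ in period $\theta_j$, the constant logit $B$ in period $T$, and the constant logit $-B$ elsewhere. In period $\theta_j$ the slopes are at most $\beta$ and the intercept is at most $3+B/2$ in absolute value, so the policy is feasible.

Fix a type $j$. At most $(2s+3)^d$ of the vectors $v_{k'}$ lie within distance $(s+1)\sqrt y$ of $v_k$, by a volume comparison. Using $\sigma(u)\le e^u$ and (EC.2), the stopping probabilities of type $j$ in the periods $\theta_{j'}$ with $j'\ne j$ sum to at most
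$$e^3\left[\Bigl(1+2\sum_{s\ge1}e^{-\Lambda s^\alpha}+Ie^{-\beta/4}\Bigr)\Bigl(1+\sum_{s\ge1}(2s+3)^de^{-\Lambda s^2/8}\Bigr)-1\right].$$
Recall that $I\le B^{1/\alpha}$. Choosing first $\Lambda$ and then $C_0$ large makes this quantity at most $0.04$. Increasing $C_0$ also gives $Te^{-B}\le0.01$ and $e^{-B}\le\gamma/10$, since $\gamma\ge1/(4\sqrt\Omega)$.

As $\sigma(3)>0.95$, type $j$ stops in period $\theta_j$ with probability at least $0.9$. It fails to stop at all with probability at most $\gamma/10$. Hence, for every choice of $(\theta_j)$,
$$\sup_{\mathcal B}J_R\ge\tfrac12+0.85\gamma .$$

*Step 4: no method finds the favorable periods.* Draw the $\theta_j$ independently and uniformly from their windows. Fix $j$ and condition on the other $\theta_{j'}$. Let $P_0$ be the law of the sample when all rewards of type $j$ have mean $1/2$. Even if the types are revealed,
$$\mathrm{KL}(P_{\theta_j}\|P_0)=\frac\Omega N\,\mathrm{KL}\bigl(\mathrm{Ber}(\tfrac12+\gamma)\,\big\|\,\mathrm{Ber}(\tfrac12)\bigr)\le\frac{4\gamma^2\Omega}N\le\frac{\log m}4 .$$

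The period in which $\hat\pi$ stops on the path $z_j$ is an estimator of $\theta_j$. By Fano's inequality and $m\ge16$, it is correct with probability at most $1/2$. Averaged over $(\theta_j)$, the expected reward of $\hat\pi$ is therefore at most $1/2+\gamma/2$.

Some choice of $(\theta_j)$ thus gives regret at least $0.35\gamma$. Since $N\log m\ge cB^a\log T$, the theorem follows. $\square$

## EC.4. Proof of Proposition 1

Apply Step 1 of Section EC.3 with $y=T^{-1/(a+1)}$. Then $N\ge cT^{a/(a+1)}$ and $m\ge\lfloor1/y\rfloor$. Give each type reward one in its own window and zero elsewhere.

For any set $\mathcal J$ of types, use the logit $4(y/8-\delta_j(z))-2$ throughout the window of each $j\in\mathcal J$, and the logit $-2$ in all other periods. The weights are at most $6\sqrt d$ in absolute value.

In the window of $j\in\mathcal J$, the stopping probability is $y/8$ for type $j$. By (EC.2), it is zero for every other type. Hence each type in $\mathcal J$ earns $1-(1-y/8)^m\ge c$, and every other type earns zero.

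Spread the $\Omega$ trajectories as evenly as possible over $N'=\min\{N,\Omega\}$ types. Given the signs, let $\mathcal J$ consist of the types whose signs have a positive sum. The positive part of a sum of $s$ independent signs has mean at least $c\sqrt s$. Therefore
$$\hat R\ge\frac{cN'\sqrt{\lfloor\Omega/N'\rfloor}}{\Omega}\ge c\sqrt{N'/\Omega}.\qquad\square$$

## EC.5. Proof of Theorem 4

**Upper bound.** For the payoff basis, take the factor to be the payoff. For the quadratic basis, take it to be the price vector. In both cases the factor lies in the unit cube before expiry, and Assumption 2 holds with $K,D\le C$.

By a Gaussian tail bound and a union bound, with probability at least $1-1/\Omega$,
$$|\log p_k(t/T)-\log p_k(t'/T)|\le C\sqrt{L\,|t-t'|/T}$$
for all assets, all pairs of periods and all sample trajectories. The exponential function is 1-Lipschitz on $(-\infty,0]$. On this event, Assumption 1 therefore holds with $\alpha=1/2$ and $A=C\sqrt L$, so $H\le CLB^a$.

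The bound now follows from Theorem 2, the inequality $\Delta\le2\mathbb E\hat R$, and the trivial bounds $\hat R\le1$ and $\Delta\le1$.

**Lower bound.** Put
$$y=\max\{C_1L/B,\ T^{-1/a},\ \Omega^{-1/a}\},$$
where $C_1$ is fixed in Step 1. By increasing $C_0$, we may assume that $y$ is smaller than any given constant. Fix $\eta$ with $\max\{p_0,p_{\mathrm s}\}<\eta<1$, and write $p_-=(p_2,\dots,p_n)$.

*Step 1: a family of policies.* For the quadratic basis with $n\ge2$, choose $M$ *locations* in $[\eta/4,\eta/2]^{n-1}$ at pairwise distances at least $4\sqrt y$, with $M$ of order $y^{-(n-1)/2}$. In the other cases take $M=1$. Thus $M$ is always of order $y^{2-a}$.

Let $h=\lceil Ty^2\rceil/T$ and $\ell=\lfloor Th/M\rfloor+1$. Since $Ty^a\ge1$ and $a\ge2$, we have $y^2\le h\le2y^2$, and $\ell/T$ is of order $y^a$.

Let $s_1<\dots<s_N$ be the multiples of $\ell/T$ in $[1/4,1/2]$. Then $N\ge cy^{-a}$. Assign locations $w_1,\dots,w_N$ to these times cyclically. Since $M\ell/T>h$, two distinct times within $h$ of each other have different locations. If $M=1$, there are no such pairs.

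Define
$$\psi_j(p)=\begin{cases}\max\{p_{\mathrm s},p_1,\dots,p_n\}-1+4y&\text{for the payoff basis},\\ p_1-1+4y-\|p_--w_j\|^2&\text{for the quadratic basis},\end{cases}$$
omitting the last term if $n=1$. Before expiry, $\psi_j$ is a linear combination of the basis functions with coefficients bounded by a constant $C_2\ge1$.

Put $\beta=3L/y$. For $\zeta\in\{0,1\}^N$, let $\mathbf b(\zeta)$ use the logit $\beta\psi_j$ at time $s_j$ if $\zeta_j=1$, and the logit $-\beta$ in every other period. With $C_1=3C_2$, all these policies are feasible.

*Step 2: events controlled by one coordinate of $\zeta$.* Let $Y=-\log p_1$. Let $E_j$ be the event that all of the following hold:

1. $Y\ge10y$ on $[0,s_j-h]$.
2. $Y>0$ on $[s_j-h,s_j]$, $\ Y(s_j)\le2y$, and $Y(s_j+h)\le0$.
3. The prices $p_2,\dots,p_n$ are at most $\eta$ on $[0,s_j+h]$.
4. For the quadratic basis with $n\ge2$, $\ \|p_--w_j\|\le\sqrt y$ on $[s_j-h,s_j+h]$.

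On $E_j$, the option is unexpired at time $s_j$, with reward at least $e^{-r}(1-2y-p_{\mathrm s})\ge c$. Since $s_j+h$ is a multiple of $1/T$, the option has expired by that time. Furthermore:

- $\psi_j(p(s_j))\ge-2y+4y-y=y$.
- If $s_i<s_j-h$, then $p_1(s_i)\le e^{-10y}\le1-5y$. As $\eta\le1-5y$, we get $\psi_i(p(s_i))\le-y$.
- If $0<|s_i-s_j|\le h$ and the option is unexpired at $s_i$, then $\|p_-(s_i)-w_i\|\ge3\sqrt y$. Hence $\psi_i(p(s_i))\le-5y$.

On $E_j$, therefore, $j$ is the only index for which $\psi_j(p(s_j))$ is positive before expiry. In particular, the events $E_j$ are disjoint.

On $E_j$, every logit before expiry has absolute value at least $\beta y=3L$. The policy thus follows the signs of its logits, except with probability at most $Te^{-3L}\le\Omega^{-3}$. Let $\bar g_j\ge c$ be the mean reward at time $s_j$ given $E_j$. Then $\mu_j(\zeta)=\mathbb E[f_{\mathbf b(\zeta)}\mid E_j]$ satisfies
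$$|\mu_j(\zeta)-\zeta_j\bar g_j|\le\Omega^{-3}.\tag{EC.3}$$

*Step 3: the probability of $E_j$.* The process $Y$ is a Brownian motion with drift, started at $-\log p_0>0$, and $s_j-h\in[1/8,1/2]$. The probability that $Y(s_j-h)\in[11y,12y]$ is at least $cy$. Given such an endpoint, condition 1 has probability at least $cy$ by the bridge formula.

Now rescale time by $h$ and space by $y$, starting at time $s_j-h$. The rescaled process starts in $[11,12]$, has variance parameter in $[\nu^2,2\nu^2]$ and has bounded drift. Condition 2 asks that it stay positive on $[0,1]$, be at most $2$ at time $1$, and be nonpositive at time $2$. This has probability at least $c$, uniformly over these parameters. Conditions 1 and 2 together thus have probability at least $cy^2$.

The other assets are independent of $Y$. For the payoff basis, condition 3 has probability at least $c$.

For the quadratic basis with $n\ge2$, each price $p_k(s_j-h)$ with $k\ge2$ lies within $\sqrt y/(2\sqrt n)$ of the corresponding coordinate of $w_j$ with probability at least $c\sqrt y$. Given this, it has stayed below $\eta$ with probability at least $c$, again by the bridge formula. Over the next $2h\le4y^2$ units of time, $p_-$ moves by at most $\sqrt y/2$ with probability at least $1/2$. Conditions 3 and 4 therefore have probability at least $cy^{(n-1)/2}$.

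In all cases $P_j=\mathbb P(E_j)\ge cy^a$. Also, $P_j\le\mathbb P(0<Y(s_j)\le2y)\le1/2$.

*Step 4: choosing the policy from the sample.* Let $E_0$ be the complement of $\bigcup_jE_j$, and define $P_0$ and $\mu_0$ accordingly. Let $n_j$ be the number of sample trajectories in $E_j$. For $j\ge1$, set
$$\hat\zeta_j=\mathbb I\{n_j>\Omega P_j\}.$$

Condition on which event contains each trajectory. This determines $\hat\zeta$, and each trajectory then has the conditional law given its event. Consequently,
$$\Delta\ge\mathbb E\bigl[\hat J_R(\mathbf b(\hat\zeta))-J_R(\mathbf b(\hat\zeta))\bigr]=\mathbb E\sum_{j=0}^N\Bigl(\frac{n_j}\Omega-P_j\Bigr)\mu_j(\hat\zeta).$$
The term $j=0$ has expectation at least $-\mathbb E|n_0/\Omega-P_0|\ge-1/(2\sqrt\Omega)$. Applying (EC.3) to the other terms gives
$$\Delta\ge\frac c\Omega\sum_{j=1}^N\mathbb E(n_j-\Omega P_j)^+-\frac1{2\sqrt\Omega}-\frac2{\Omega^3}.$$

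The centered binomial variable $X_j=n_j-\Omega P_j$ has variance $v_j\ge c\Omega y^a\ge c$. Its fourth moment is at most $3v_j^2+v_j\le Cv_j^2$. By Hölder's inequality,
$$\mathbb EX_j^+=\tfrac12\mathbb E|X_j|\ge\frac{v_j^{3/2}}{2(\mathbb EX_j^4)^{1/2}}\ge c\sqrt{\Omega y^a}.$$

Since $N\ge cy^{-a}$, we conclude that $\Delta\ge(cy^{-a/2}-3)/\sqrt\Omega$. For small $y$, this is at least $c\sqrt{y^{-a}/\Omega}$. Finally, $y^{-a}\ge c\min\{(B/L)^a,T,\Omega\}$, which proves the lower bound. $\square$
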